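# The Cost of Exceptional Subclasses in Qualitative Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan [1994] added *ceteris paribum* (cp) conditions to system $Z^+$ so that exceptional subclasses can inherit properties, and showed that a consistent database stays consistent. We prove a stronger equivalence for finite propositional databases: every admissible ranking agrees with some cp-admissible ranking on all Boolean combinations of the antecedents. For three or more defaults, this property characterizes the cp comparisons among those that depend only on which defaults two worlds verify and falsify. We also determine which sets of such comparisons preserve consistency, and the exact range of ranks that cp-consistency requires in the worst case. For $n$ defaults of strength 0 the top of this range is $2n-1$. Finally, we answer Tan's question about computing the minimal cp-admissible ranking. We give a closed form for it and show that its consequence relation is $\Delta_3^p$-complete for strengths written in binary and $\Theta_3^p$-complete for strength 0, even for Horn databases.

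## 1 Introduction

System $Z^+$ [Goldszmidt and Pearl, 1991, 1992] turns a database of defaults of varying strengths into a ranking of worlds. A world is ranked by the most important default that it falsifies, so lesser violations go unnoticed. If birds fly and have legs, and penguins are birds that do not fly, then $Z^+$ finds a legless penguin no more surprising than an ordinary one.

Tan [1994] addressed this with *cp-conditions*. A world must rank above another if it falsifies some defaults that the other verifies and the two agree on the remaining defaults. Tan's main theorem says that a database has a ranking meeting these additional conditions whenever it has an admissible ranking at all. It does not say how much the conditions disturb the ranks. Tan also left open how to compute the minimal such ranking $\bar\kappa$, and whether this is harder than computing the $Z^+$ ranking $\kappa^+$.

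In this paper we strengthen the theorem and answer both questions.

1. *Every* admissible ranking can be made cp-admissible without changing the rank of any Boolean combination of antecedents (Theorem 1). The ranking $\bar\kappa$ has a closed form and yields the same priorities as $\kappa^+$ (Theorem 2).
2. A consistent database with strengths $\delta_i$ has a cp-admissible ranking bounded by $2\sum_i(\delta_i+1)-\min_i(\delta_i+1)$. This is optimal for every list of strengths (Theorem 3). For strength 0 the bound is $2n-1$, whereas lexicographic rankings can require $n(n+1)/2$ and additive rankings $2^n-1$ (Proposition 1).
3. Among schemes that compare worlds by the defaults they verify and falsify, we characterize those that preserve consistency. For $n\ge3$, only cp comparisons have the stronger property in item 1 (Theorem 4).
4. Entailment under $\bar\kappa$ is $\Delta_3^p$-complete for binary strengths and $\Theta_3^p$-complete for strength 0, on a Horn fragment where $Z^+$ takes polynomial time (Theorem 5).

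Section 2 recalls system $Z^+$. Section 3 presents the strengthened equivalence, and section 4 treats computation. Section 5 compares related systems and section 6 concludes. The proofs are in the appendix.

## 2 System $Z^+$

Let $\Omega$ be the set of worlds of a finite propositional language. A database $\Delta$ is a list of $n\ge1$ defaults $d_i=\varphi_i\xrightarrow{\delta_i}\psi_i$, whose strengths $\delta_i$ are non-negative integers. It is *flat* if all strengths are 0. The *weight* of $d_i$ is $w_i=\delta_i+1$. We write $w(S)=\sum_{i\in S}w_i$, $W=w_1+\dots+w_n$ and $w_{\min}=\min_iw_i$.

The defaults *verified* and *falsified* by a world $\omega$ are indexed by
$$V(\omega)=\{i\mid\omega\models\varphi_i\wedge\psi_i\},\qquad F(\omega)=\{i\mid\omega\models\varphi_i\wedge\neg\psi_i\}.$$
The pair $(V(\omega),F(\omega))$ is the *status* of $\omega$, and $A(\omega)=V(\omega)\cup F(\omega)$ indexes the *applicable* defaults.

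**Definition 1 (Admissible Ranking)** *A ranking is a function $\kappa:\Omega\to\{0,1,2,\dots\}$ that takes the value 0. The rank of a set of worlds, or of a wff, is the least rank of its members or models, with $\min\emptyset=\infty$. A ranking is **admissible** if, for every $i$, the wff $\varphi_i\wedge\psi_i$ is satisfiable and*
$$\kappa(\varphi_i\wedge\neg\psi_i)\ge\kappa(\varphi_i\wedge\psi_i)+w_i.$$
*A database with an admissible ranking is **consistent**.*

An admissible ranking thus has $\kappa(\varphi_i)=\kappa(\varphi_i\wedge\psi_i)$. We write $\phi\models_\kappa\sigma$ if $\sigma$ holds in every least-ranked model of $\phi$.

We use three results of Goldszmidt and Pearl [1991, 1992].

**(Z1)** $\Delta$ is consistent if and only if its defaults can be listed so that each has a *witness*, that is, a world that verifies it and falsifies only earlier defaults.

**(Z2)** A consistent $\Delta$ has a pointwise least admissible ranking $\kappa^+$. With $\max\emptyset=0$, it satisfies
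$$\kappa^+(\omega)=\max_{i\in F(\omega)}z_i,\qquad\text{where } z_i=\kappa^+(\varphi_i\wedge\psi_i)+w_i.$$
We call $z_i$ the *priority* of $d_i$. It exceeds their $Z^+(d_i)$ by one.

**(Z3)** The priorities, and the $\kappa^+$ rank of any wff, can be computed with polynomially many satisfiability tests. When antecedents are conjunctions of atoms, consequents are literals and the wff is a conjunction of literals, all the tests are Horn and the computation takes polynomial time.

## 3 Ceteris Paribum Admissibility

We first state Tan's conditions in terms of a strict partial order.[^1]

[^1]: Definition 3 of [Tan, 1994] interchanges the roles of the two worlds. We follow the direction used in that paper's examples and proofs, where the falsifying world ranks higher.

**Definition 2 (CP Admissibility)** *Write $\nu\prec\omega$ if $A(\nu)=A(\omega)$ and $F(\nu)\subsetneq F(\omega)$. The **gap** of this pair is*
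$$g(\omega,\nu)=\max\{w_i\mid i\in F(\omega)\setminus F(\nu)\}.$$
*An admissible ranking is **cp-admissible** if $\kappa(\omega)\ge\kappa(\nu)+g(\omega,\nu)$ whenever $\nu\prec\omega$.*

A *chain from $\omega$* is a sequence $\omega=\omega_0\succ\omega_1\succ\dots\succ\omega_r$ with $r\ge0$. Its *length* is the sum of its gaps. Different steps remove disjoint sets of falsified defaults, so $r\le n$ and
$$\text{length}\le w\big(F(\omega_0)\setminus F(\omega_r)\big).\tag{1}$$

A set of worlds is *lower* if it is closed downward under $\prec$, and *upper* if it is closed upward. A *context* is a Boolean combination of the antecedents $\varphi_1,\dots,\varphi_n$.

Our starting point is that a step down never loses a verified default. Hence the models of $\varphi_i\wedge\psi_i$ form a lower set. Similarly, the models of $\varphi_i\wedge\neg\psi_i$ form an upper set, and the models of a context form a set that is both lower and upper. This suggests repairing a ranking in two passes: first move low ranks down the order, then open the gaps upward.

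**Definition 3 (Repair)** *For a ranking $\kappa$, let $\rho(\omega)=\min\{\kappa(\mu)\mid\mu\succeq\omega\}$. The **repair** of $\kappa$ is*
$$\hat\kappa(\omega)=\max_{\omega=\omega_0\succ\dots\succ\omega_r}\Big[\rho(\omega_r)+\sum_{j=1}^rg(\omega_{j-1},\omega_j)\Big].$$

**Theorem 1 (Conservativity)** *If $\kappa$ is admissible, then $\hat\kappa$ is a cp-admissible ranking and*
$$\hat\kappa(\chi)=\kappa(\chi)\quad\text{for every context }\chi.$$
*More generally, $\hat\kappa(L)\le\kappa(L)$ for every lower set $L$, and $\hat\kappa(U)\ge\kappa(U)$ for every upper set $U$.*

It follows that one context entails another under all cp-admissible rankings exactly when it does so under all admissible rankings. Tan's consistency equivalence is the case of the two contexts $\top$ and $\bot$.

Repairing $\kappa^+$ gives the minimal ranking.

**Theorem 2 (The $\bar\kappa$ Ranking)** *For a consistent database, the pointwise least cp-admissible ranking is*
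$$\bar\kappa(\omega)=\max_{\omega=\omega_0\succ\dots\succ\omega_r}\Big[\kappa^+(\omega_r)+\sum_{j=1}^rg(\omega_{j-1},\omega_j)\Big].\tag{2}$$
*It agrees with $\kappa^+$ on every lower set. In particular, $\bar\kappa(\varphi_i\wedge\psi_i)+w_i=z_i$ for all $i$.*

One might expect that raising worlds would raise priorities, which would in turn raise more worlds. The theorem shows that there is no such feedback.

As an illustration, take the flat database $\{b\to f,\ b\to l,\ p\to b,\ p\to\neg f\}$, whose priorities are $1,1,2,2$. Table 1 lists the penguin birds. Among them the only comparisons are $bp\bar fl\prec bp\bar f\,\bar l$ and $bpfl\prec bpf\bar l$. Formula (2) raises the two legless worlds and leaves the rank of "penguin" at 1. Penguins therefore inherit legs.

Table 1: Ranks of the penguin birds.

| World | Falsified defaults | $\kappa^+$ | $\bar\kappa$ |
|---|---|---|---|
| $bp\bar fl$ | $b\to f$ | 1 | 1 |
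| $bp\bar f\,\bar l$ | $b\to f,\ b\to l$ | 1 | 2 |
| $bpfl$ | $p\to\neg f$ | 2 | 2 |
| $bpf\bar l$ | $p\to\neg f,\ b\to l$ | 2 | 3 |

The closed form leads to the best possible quantitative version of Tan's theorem.

**Theorem 3 (Optimal Consistency Equivalence)** *A database is consistent if and only if it has a cp-admissible ranking in which every world has rank at most $2W-w_{\min}$. For every list of strengths, there is a consistent database with those strengths for which every cp-admissible ranking gives some world rank at least $2W-w_{\min}$.*

We next ask which other comparisons could have been imposed. Fix $n$ and the strengths, and call any pair $s=(V(s),F(s))$ of disjoint subsets of $\{1,\dots,n\}$ a status. Put $A(s)=V(s)\cup F(s)$.

**Definition 4 (Schemes)** *A **scheme** is a directed graph on the statuses, with arcs labelled by positive integers. A ranking **obeys** it if, for each arc from $s$ to $t$ with label $g$, we have $\kappa(\omega)\ge\kappa(\nu)+g$ whenever $\omega$ has status $s$ and $\nu$ has status $t$.*

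*A scheme is **safe** if every consistent database with the given strengths, over any finite language, has an admissible ranking that obeys it. It is **conservative** if every admissible ranking of every such database agrees on all contexts with an admissible ranking that obeys it.*

**Theorem 4 (Maximality)**

*(a) A scheme is safe if and only if it is acyclic and $F(t)\subseteq F(s)$ whenever $V(s)\ne\emptyset$ and there is a path from $s$ to $t$.*

*(b) For $n\ge3$, a scheme is conservative if and only if every arc from $s$ to $t$ has $A(t)=A(s)$ and $F(t)\subsetneq F(s)$.*

Tan's theorem asserts that one particular scheme is safe, and part (a) identifies all the safe schemes. Part (b) shows that conservativity singles out exactly the pairs of worlds that Tan chose to compare.

## 4 Computing the $\bar\kappa$ Ranking

Theorem 2 gives a procedure for $\bar\kappa$: compute the $Z^+$ priorities, then maximize over chains of at most $n$ steps. A query adds a minimization over the models of the evidence. We show that both optimizations contribute to the complexity.

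Recall that $\Delta_3^p$ is polynomial time with a $\Sigma_2^p$ oracle, and that $\Theta_3^p$ allows only logarithmically many oracle calls. Call a database *simple* if each antecedent is a conjunction of at most two atoms and each consequent is a literal. The material counterparts of such defaults are Horn clauses.

**Theorem 5 (Complexity)** *Given a consistent $\Delta$ and wffs $\phi,\sigma$, deciding whether $\phi\models_{\bar\kappa}\sigma$ is*

*(a) $\Delta_3^p$-complete when strengths are written in binary;*

*(b) $\Theta_3^p$-complete when $\Delta$ is flat, and also when strengths are written in unary.*

*Both lower bounds hold when $\Delta$ is simple, $\phi$ is a conjunction of atoms and $\sigma$ is a literal. Moreover,*

*(c) for consistent, flat, simple databases, deciding whether $\bar\kappa(\omega)\ge r$ for a given world $\omega$ and integer $r$ is NP-complete.*

By (Z3), the corresponding questions about $\kappa^+$ take polynomial time on these restricted inputs. Thus $\bar\kappa$ is harder to compute than $\kappa^+$ unless $\mathrm P=\mathrm{NP}$. Unless the polynomial hierarchy collapses, its queries cannot be answered in polynomial time even with a satisfiability oracle.

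## 5 Related Work

The closest work is [Tan, 1994], which introduced the cp-conditions, the consistency equivalence and the ranking $\bar\kappa$. The argument given there for the equivalence uses a world that verifies all defaults in a layer of the toleration partition. Such a world need not exist, as $\{a\to b,\ \neg a\to c\}$ shows. Our proofs are independent of that argument.

Several other systems provide inheritance through rankings that *respect inclusion*, meaning that $F(\nu)\subsetneq F(\omega)$ implies $\kappa(\nu)<\kappa(\omega)$. They include:

- the lexicographic closure [Lehmann, 1995];
- its count-based variant [Casini et al., 2019];
- rankings that extend the multipreference order [Giordano and Gliozzi, 2021] or the order of system W [Komo and Beierle, 2020a];
- c-representations with positive impacts [Kern-Isberner, 2001], which have the additive form $\kappa(\omega)=\sum_{i\in F(\omega)}\eta_i$ also used for maximum entropy [Goldszmidt et al., 1990].

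On a flat database, an admissible ranking that respects inclusion is cp-admissible. Each of these systems therefore yields the flat case of Tan's theorem. Some also preserve the strict order of $\kappa^+$. However, none can preserve its values on antecedents in general, or attain the bound of Theorem 3.

**Proposition 1 (Cost of Inclusion)** *For every $n$ there is a consistent flat database of $n$ defaults with $\kappa^+(\varphi_n)=n-1$ and the following properties. Every admissible ranking that respects inclusion has $\kappa(\varphi_n)\ge n(n-1)/2$ and gives some world rank at least $n(n+1)/2$. Every admissible additive ranking gives some world rank at least $2^n-1$.*

The exponential growth of additive rankings is known [Komo and Beierle, 2020b] and is included for comparison.

Eiter and Lukasiewicz [2000] classified entailment in $Z^+$, maximum entropy, lexicographic entailment and Geffner's conditional entailment. All of these lie within $\Pi_2^p$. Theorem 5 places Tan's system above them, unless the hierarchy collapses.

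Ranking the elements of a partial order by their height is standard in this area [Lehmann and Magidor, 1992; Giordano and Gliozzi, 2021]. What Theorems 1 and 2 add is that, for the cp order, this can be combined with an existing ranking without moving contexts or, in the case of $\kappa^+$, priorities. Our hardness proof uses Krentel's [1988, 1992] encoding of oracle answers as an optimum and Karp's [1972] graph of literal occurrences. Its intermediate problem is a relative of the min-max clique problem of Ko and Lin [1995].

## 6 Conclusion

The cp-conditions place no restriction on the ranks of contexts. For three or more defaults they are the only status-based comparisons with this property. They leave the $Z^+$ priorities unchanged and never require a rank above $2W-w_{\min}$. Their cost is computational: on simple Horn databases, entailment moves from polynomial time to the third level of the polynomial hierarchy. The extremal databases for Theorems 3 and 4 use unrestricted wffs, and we have not determined the corresponding optimal statements for Horn databases.

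## A Proofs

**Theorem 1 (Conservativity)** *The repair of an admissible ranking is cp-admissible, does not raise lower sets, does not lower upper sets, and preserves contexts.*

**Proof:** Let $U$ be upper and $\omega\in U$. The chain with $r=0$ gives $\hat\kappa(\omega)\ge\rho(\omega)$. Every $\mu\succeq\omega$ lies in $U$, so $\rho(\omega)\ge\kappa(U)$. Hence $\hat\kappa(U)\ge\kappa(U)$.

Let $L$ be lower and nonempty. Choose $\omega\in L$ with $\kappa(\omega)=\kappa(L)$, and a $\prec$-minimal world $\nu\preceq\omega$. Then $\nu\in L$, and the only chain from $\nu$ has $r=0$. Therefore
$$\hat\kappa(L)\le\hat\kappa(\nu)=\rho(\nu)\le\kappa(\omega)=\kappa(L).$$

Contexts are both upper and lower, so their ranks are preserved. In particular $\hat\kappa(\top)=0$, and $\hat\kappa$ is a ranking. It is admissible because
$$\hat\kappa(\varphi_i\wedge\neg\psi_i)\ge\kappa(\varphi_i\wedge\neg\psi_i)\ge\kappa(\varphi_i\wedge\psi_i)+w_i\ge\hat\kappa(\varphi_i\wedge\psi_i)+w_i.$$
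Finally, if $\nu\prec\omega$, prefixing $\omega$ to an optimal chain from $\nu$ gives $\hat\kappa(\omega)\ge\hat\kappa(\nu)+g(\omega,\nu)$. □

This proof remains valid if the gaps are replaced by arbitrary positive integers.

**Theorem 2 (The $\bar\kappa$ Ranking)** *For a consistent database, formula (2) gives the least cp-admissible ranking, which agrees with $\kappa^+$ on lower sets.*

**Proof:** By (Z2), $\nu\prec\omega$ implies $\kappa^+(\nu)\le\kappa^+(\omega)$. Thus $\rho=\kappa^+$ when we repair $\kappa^+$, and the right side of (2) is that repair. It is cp-admissible by Theorem 1.

For any cp-admissible $\kappa$ and any chain from $\omega$,
$$\kappa(\omega)\ge\kappa(\omega_r)+\text{length}\ge\kappa^+(\omega_r)+\text{length}.$$
So (2) is the least cp-admissible ranking. For a lower set $L$, Theorem 1 gives $\bar\kappa(L)\le\kappa^+(L)$, and (Z2) gives the reverse inequality. □

**Lemma 1 (Realization)** *For any strengths and any nonempty set $P$ of statuses, there is a database whose worlds have exactly the statuses in $P$.*

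**Proof:** Take enough atoms to have a surjection $\pi:\Omega\to P$. Let $\varphi_i$ hold at $\omega$ exactly when $i\in A(\pi(\omega))$, and let $\psi_i$ hold exactly when $i\in V(\pi(\omega))$. □

For a realized status $s$, we write $\kappa(s)$ for the least rank of a world with that status.

**Theorem 3 (Optimal Consistency Equivalence)** *Ranks up to $2W-w_{\min}$ suffice for every consistent database, and for each list of strengths some consistent database needs them.*

**Proof:** A cp-admissible ranking is admissible, so its existence implies consistency. Conversely, let $\Delta$ be consistent and numbered as in (Z1). Give $\omega$ the rank $w_1+\dots+w_m$, where $m=\max F(\omega)$. The witnesses show that this is an admissible ranking. Hence $\kappa^+(\omega)\le W$ for all $\omega$.

Consider a chain in (2). If $F(\omega_r)=\emptyset$, then $\kappa^+(\omega_r)=0$, and the length is at most $W$ by (1). Otherwise $\kappa^+(\omega_r)\le W$ and the length is at most $W-w_{\min}$. In both cases the total is at most $2W-w_{\min}$.

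For optimality, number the weights so that $w_n=w_{\min}$. By Lemma 1, realize exactly the statuses
$$u_1=(\{1\},\emptyset),\qquad u_i=(\{i\},\{i-1\})\quad(2\le i\le n),$$
$$p_j=\big(\{j+1,\dots,n-1\},\ \{1,\dots,j\}\cup\{n\}\big)\quad(0\le j\le n-1).$$
The $u_i$ supply witnesses, so the database is consistent.

Let $\kappa$ be cp-admissible and put $f_i=\kappa(\varphi_i\wedge\neg\psi_i)$, which is finite. We have $f_1\ge w_1$. For $i\ge2$, every world that verifies $d_i$ falsifies $d_{i-1}$ or $d_n$, so
$$f_i\ge w_i+\min(f_{i-1},f_n).$$
Induction gives $f_i\ge\min(w_1+\dots+w_i,\ f_n+1)$. Taking $i=n$ yields $f_n\ge W$, and hence $\kappa(p_0)\ge W$.

The cp-conditions give $\kappa(p_j)\ge\kappa(p_{j-1})+w_j$ for $1\le j\le n-1$. Therefore $\kappa(p_{n-1})\ge2W-w_n$. □

**Theorem 4 (Maximality)** *The conditions in (a) characterize safety. For $n\ge3$, the condition in (b) characterizes conservativity.*

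**Proof:** *(a), sufficiency.* Let $\Delta$ be consistent and numbered as in (Z1). For a status $s$, consider all paths from $s$, including the empty path. Let $m(s)$ be the largest index falsified by a status on such a path, or 0 if there is none. Let $h(s)$ be the largest sum of labels along such a path, which is finite by acyclicity.

Put $H=\max_sh(s)$, and give each world of status $s$ the value
$$(H+W)\,m(s)+h(s).$$
An arc from $s$ to $t$ with label $g$ has $m(s)\ge m(t)$ and $h(s)\ge h(t)+g$. So the scheme is obeyed.

If $s$ is the status of the witness for $d_i$, then $V(s)\neq\emptyset$, and the hypothesis gives $m(s)\le i-1$. The witness thus has value at most $(H+W)(i-1)+H$. Every world that falsifies $d_i$ has value at least $(H+W)i$, which is larger by at least $W\ge w_i$. Subtracting the least value of any world gives an admissible ranking that obeys the scheme.

*(a), necessity.* The database that realizes all statuses is consistent by (Z1), and none of its rankings can obey a cycle. So a safe scheme is acyclic.

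Suppose some path from $s$ to $t$ has $V(s)\ne\emptyset$ and $F(t)\not\subseteq F(s)$. Take a shortest path of this kind, over all choices of $s$ and $t$. Every interior status $s'$ has $V(s')=\emptyset$, since otherwise minimality would give $F(t)\subseteq F(s')\subseteq F(s)$.

Choose $k\in F(t)\setminus F(s)$. Let $e=k$ if $k\in V(s)$, and otherwise let $e$ be any element of $V(s)$. For $i\ne e$ define
$$u_i=\begin{cases}(\{i\},\emptyset)&\text{if }i\in F(s),\\(\{i\},\{e\})&\text{otherwise.}\end{cases}$$
Realize exactly the $u_i$ and the statuses on the path. This database is consistent by (Z1): list $F(s)$ first, then $e$ with a witness of status $s$, and then the rest.

Suppose an admissible $\kappa$ obeys the scheme. The path gives $\kappa(s)>\kappa(t)$. No realized status other than $s$ and $t$ can verify $d_e$. There are two cases.

- If $k=e$, then $t$ falsifies $d_e$ and only $s$ verifies it. Hence $\kappa(t)>\kappa(s)$, a contradiction.
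- If $k\ne e$, then only $u_k$ verifies $d_k$, and $u_k$ falsifies $d_e$. Hence $\kappa(t)>\kappa(u_k)>\min(\kappa(s),\kappa(t))=\kappa(t)$, again a contradiction.

*(b), sufficiency.* Apply the proof of Theorem 1 with every gap replaced by a positive integer at least as large as all the labels.

*(b), necessity.* A conservative scheme is safe. Consider an arc from $s$ to $t$, and first suppose $A(s)=A(t)$. An element of $F(t)\setminus F(s)$ would lie in $V(s)$, contrary to (a). Equality $F(t)=F(s)$ would make the arc a loop. So $F(t)\subsetneq F(s)$.

Now suppose $A(s)\ne A(t)$. Each index $i$ belongs to $2^{n-1}\ge4$ subsets of $\{1,\dots,n\}$, so we can choose $A_i\ni i$ different from both $A(s)$ and $A(t)$. Realize exactly $s$, $t$ and the statuses $(A_i,\emptyset)$. Give rank $W$ to the worlds of status $s$ or $t$, and rank 0 to the others. This ranking is admissible.

The worlds of status $s$ are exactly the models of the context
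$$\bigwedge_{i\in A(s)}\varphi_i\wedge\bigwedge_{i\notin A(s)}\neg\varphi_i,$$
and likewise for $t$. Any ranking $\kappa'$ with the same ranks on contexts therefore has $\kappa'(s)=\kappa'(t)=W$. It violates the arc, contrary to conservativity. □

**Proposition 1 (Cost of Inclusion)** *Some consistent flat databases force quadratic ranks if inclusion is respected, and exponential ranks if the ranking is additive.*

**Proof:** Realize the statuses $u_i=(\{i\},\{1,\dots,i-1\})$ for $1\le i\le n$, together with $(\emptyset,S)$ for every $S\subseteq\{1,\dots,n\}$. The database is consistent, and only $u_i$ verifies $d_i$. By (Z2), $z_i=i$ and $\kappa^+(\varphi_n)=n-1$.

Let $\kappa$ be admissible and respect inclusion. Let $r_i$ be the least rank of a world with $F(\omega)=\{1,\dots,i\}$. By admissibility, worlds with $F(\omega)=\{i\}$ have rank at least $r_{i-1}+1$. Adding $1,\dots,i-1$ to the falsified set one at a time gives $r_i\ge r_{i-1}+i$. So $r_n\ge n(n+1)/2$, and
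$$\kappa(\varphi_n)=\kappa(u_n)\ge r_{n-1}\ge n(n-1)/2.$$

For an additive ranking, admissibility gives $\eta_i\ge1+\sum_{j<i}\eta_j$. Hence $\eta_i\ge2^{i-1}$, and a world that falsifies every default has rank at least $2^n-1$. □

For Theorem 5 we encode a problem on graphs. Let $G$ be a loopless graph whose vertices are partitioned into $X$ and $Y\ne\emptyset$, with a positive integer weight $c_y$ for each $y\in Y$. Write $c(J)=\sum_{y\in J}c_y$. For an independent set $I\subseteq X$, put
$$\operatorname{val}(I)=\max\{c(J)\mid J\subseteq Y,\ I\cup J\text{ is independent}\}.$$
Call $I$ *optimal* if it minimizes val. Enlarging $I$ cannot increase val.

**Lemma 2 (Graph Encoding)** *From $G$ one can construct in polynomial time a consistent simple database, whose atoms include $X$, and a conjunction of atoms $\phi$ such that, for every $x\in X$,*
$$\phi\models_{\bar\kappa}\neg x\quad\text{if and only if}\quad\text{no optimal set contains }x.$$
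*If every $c_y=1$, the database can be taken flat.*

**Proof:** Put $B=\max_yc_y$ and $M=B+c(Y)+1$. Let $K=M$ if every $c_y=1$, and let $K=1$ otherwise. The atoms are the vertices of $G$, an atom $s_y$ for each $y\in Y$, and $t,b,h_1,\dots,h_K$. We identify a world with its set of true atoms and write $H_k=\{h_1,\dots,h_k\}$.

Let $E$ consist of the edges of $G$ and the pairs $\{t,y\}$ for $y\in Y$. Table 2 gives the database, which is simple, and is flat if every $c_y=1$. The evidence is
$$\phi=t\wedge b\wedge\bigwedge_{y\in Y}s_y.$$

Table 2: The database encoding $G$.

| Group | Default | Range | Weight | Witness |
|---|---|---|---|---|
| D1 | $s_y\to y$ | $y\in Y$ | $c_y$ | $\{s_y,y\}$ |
| D2 | $\top\to\neg b$ | | $B$ | $\emptyset$ |
| D3 | $u\to\neg h_1$ | $u\in X\cup\{b\}$ | 1 | $\{u\}$ |
| D4 | $\top\to\neg h_1$ | | $M-K+1$ | $\emptyset$ |
| D5 | $h_k\to\neg h_{k+1}$ | $1\le k<K$ | 1 | $H_k$ |
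| D6 | $h_{k+1}\to h_k$ | $1\le k<K$ | 1 | $H_{k+1}$ |
| D7 | $u\wedge v\to h_K$ | $\{u,v\}\in E$ | 1 | $H_K\cup\{u,v\}$ |

List the defaults in the order shown, with D5 in increasing order of $k$. Each witness falsifies only earlier defaults, so the database is consistent. The witnesses for D1 and D2 falsify nothing. By (Z2), the priorities of these defaults equal their weights.

*Step 1: a world containing a pair in $E$ has rank at least $M$.* By D4, $\bar\kappa(h_1)\ge M-K+1$. By D6 and D5,
$$\bar\kappa(h_{k+1})=\bar\kappa(h_k\wedge h_{k+1})\ge\bar\kappa(h_k)+1.$$
So $\bar\kappa(h_K)\ge M$. By D7, $\bar\kappa(u\wedge v)=\bar\kappa(u\wedge v\wedge h_K)\ge M$ for $\{u,v\}\in E$.

*Step 2: if $\omega\models\phi$ contains no pair in $E$, then $\bar\kappa(\omega)\ge B+\operatorname{val}(\omega\cap X)$.* The set $I=\omega\cap X$ is independent, and $\omega\cap Y=\emptyset$ because $t\in\omega$. Let $\{y_1,\dots,y_r\}$ attain $\operatorname{val}(I)$. Put $\omega_0=\omega$ and
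$$\omega_j=(\omega\setminus\{t\})\cup\{y_1,\dots,y_j\}\qquad(1\le j\le r).$$
No default of D7 applies to any of these worlds, and the atoms occurring in D2–D6 do not change. The only change of status at step $j$ is that $s_{y_j}\to y_j$ passes from falsified to verified. So this is a chain of length $\operatorname{val}(I)$. Its last world falsifies D2 and has $\kappa^+$ rank at least $B$. Now apply (2).

*Step 3: for independent $I\subseteq X$, the world $\omega_I=I\cup\{t,b\}\cup\{s_y\mid y\in Y\}$ satisfies*
$$\bar\kappa(\omega_I)=B+\operatorname{val}(I).\tag{3}$$
This world contains no pair in $E$ and falsifies exactly D1 and D2. Let a chain from it end at $\nu$, so that $A(\nu)=A(\omega_I)$. The antecedents of D1 and D3 show that $\nu$ contains $b$ and every $s_y$, and that $\nu\cap X=I$. The antecedents of D7 show that $\nu$ contains no pair in $E$.

Put $J=\nu\cap Y$. Then $I\cup J$ is independent, and the defaults falsified by $\omega_I$ but not by $\nu$ are exactly $s_y\to y$ for $y\in J$. By (1), the chain has length at most $c(J)\le\operatorname{val}(I)$. Also $\kappa^+(\nu)\le B$, because $\nu$ falsifies only defaults of D1 and D2. Formula (2) and Step 2 now give (3).

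Since $B+\operatorname{val}(I)<M$, the three steps show that the sets $\omega\cap X$, as $\omega$ ranges over the least-ranked models of $\phi$, are exactly the optimal sets. □

**Lemma 3 (Hardness for Graphs)** *Deciding whether no optimal set contains a given $x\in X$ is $\Delta_3^p$-hard for binary weights, and $\Theta_3^p$-hard when all weights are 1.*

**Proof:** Fix a polynomial-time machine with a $\Sigma_2^p$ oracle, and an input. By clocking and padding, assume that it makes exactly $q\ge1$ queries, whatever answers it receives. Write the condition for a query $Q$ to have answer 1 as $\exists p\,\forall p'\,R(Q,p,p')$. Here $R$ is decidable in polynomial time, and $p,p'$ have a fixed length polynomial in that of the input.

*Transcripts.* A *transcript* $\tau$ is a bit string consisting of answers $a_1,\dots,a_q$, strings $p_1,\dots,p_q$ and an output bit $o$. The answers determine the queries $Q_1,\dots,Q_q$. Call $\tau$ *sound* if $o$ is the machine's output on these answers and $\forall p'\,R(Q_j,p_j,p')$ holds whenever $a_j=1$. Define
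$$\operatorname{cost}(\tau)=\sum_{j=1}^q2^{q-j}(1-a_j)<2^q.$$

The true answers occur in some sound transcript. A sound transcript with different answers first departs from them by giving 0 in place of 1, so it costs more. Hence every sound transcript of least cost has the correct output bit.

Unsoundness is an NP property. By the Cook–Levin construction, we can build in polynomial time a CNF, over the bits of $\tau$ and auxiliary variables, that has a satisfying assignment extending $\tau$ exactly when $\tau$ is unsound. Add a fresh variable $\xi$ to every clause, and then add the clause $\neg\xi$. Let $m$ be the resulting number of clauses. The largest number of clauses satisfied by an extension of $\tau$ is $m$ if $\tau$ is unsound, and $m-1$ if it is sound.

*The graph.* For each bit position $i$ of a transcript, $X$ contains two adjacent vertices $(i,0)$ and $(i,1)$. The set $Y$ contains two kinds of vertices.

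- Each occurrence of a literal in a clause is a vertex of weight $2^q$. Two occurrences are adjacent if they lie in the same clause or are complementary. An occurrence is adjacent to $(i,a)$ if setting bit $i$ to $a$ makes it false.
- For each $j\le q$ there is a vertex of weight $2^{q-j}$, adjacent only to the vertex of $X$ that represents $a_j=1$.

There are no other edges. Let $I_\tau=\{(i,\tau_i)\}_i$. A set of occurrences can be added to $I_\tau$ preserving independence exactly when they come from distinct clauses and are all true in some extension of $\tau$. Therefore
$$\operatorname{val}(I_\tau)=\operatorname{cost}(\tau)+\begin{cases}2^q(m-1)&\text{if $\tau$ is sound,}\\2^qm&\text{otherwise.}\end{cases}$$

Every independent subset of $X$ extends to some $I_\tau$ without increasing val. So the optimal sets of the form $I_\tau$ are those of the sound transcripts of least cost, and every optimal set is contained in one of them. Let $x$ be the vertex representing $o=0$. The machine accepts exactly when no optimal set contains $x$. This proves $\Delta_3^p$-hardness.

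*Unit weights.* For a language in $\Theta_3^p$, $q$ is logarithmic and the weights are polynomially bounded. Replace each $y\in Y$ by $c_y$ mutually nonadjacent copies of weight 1, each inheriting the adjacencies of $y$. This takes polynomial time and leaves val unchanged. □

**Theorem 5 (Complexity)** *Entailment under $\bar\kappa$ is $\Delta_3^p$-complete for binary strengths and $\Theta_3^p$-complete for flat databases or unary strengths. Testing $\bar\kappa(\omega)\ge r$ is NP-complete for flat simple databases.*

**Proof:** Given the priorities, the statement $\bar\kappa(\omega)\ge r$ is in NP. Indeed, by (2) it is certified by a chain of at most $n$ steps, whose validity and value can be checked in polynomial time.

It follows that $\bar\kappa(\theta)\le r$, for a wff $\theta$, is in $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^p$. The machine computes the priorities with its oracle by (Z3), guesses $\omega\models\theta$, and uses one more oracle call to check that $\bar\kappa(\omega)\ge r+1$ fails.

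By Theorem 3, every finite rank is less than $2W$. Binary search therefore finds $\bar\kappa(\phi\wedge\sigma)$ and $\bar\kappa(\phi\wedge\neg\sigma)$, or finds that they are infinite, with $O(\log 2W)$ calls to a $\Sigma_2^p$ oracle. These two ranks decide the query. The number of calls is polynomial for binary strengths and logarithmic for unary strengths. This gives the upper bounds in (a) and (b). Lemmas 2 and 3 give the lower bounds, with the stated restrictions.

For (c), the priorities of a simple database can be computed in polynomial time by (Z3), which gives membership in NP. For hardness, take $X=\emptyset$ and unit weights in Lemma 2. By (3), $\bar\kappa(\omega_\emptyset)$ is one more than the size of a largest independent set of $G$. □
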